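# Optimal Regret for Multi-Agent Bandits in Weakly Coupled Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a weakly coupled system, each agent has an arm that is best in a majority of the environments created by other agents. For $m$ agents with $k$ arms each, Song, de Veciana and Shakkottai proved a regret bound of $O(mk\log k\log T)$, conditional on a favorable initial sample of environments. We give a decentralized algorithm with an unconditional, finite-time guarantee. Suppose agent $a$ faces $K_a$ environments, and its majority arm leads by $\Delta$ in a $(1+\gamma)/2$ fraction of them. Without knowing $\gamma$, $\Delta$ or $T$, the algorithm misses the majority profile in

$$O\left(\frac1{\Delta^2}\sum_{a=1}^m\left[\frac{k\log T}{\gamma}+K_a\log\Big(1+\frac{\log T}{\gamma^2K_a}\Big)\right]\right)$$

rounds in expectation, plus a term independent of $T$ and of the $K_a$. For large systems and horizons, the resulting regret is optimal up to a universal constant among algorithms not tuned to $\Delta$, even centralized ones. For two agents, the number of missed rounds is also asymptotically optimal on every instance, up to a universal constant.

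**Keywords:** multi-agent bandits, weak coupling, majority condition, regret lower bounds.

## 1 INTRODUCTION

Neighboring base stations that choose channels or schedulers affect one another through interference. Each station sees only its own performance, and the number of joint choices is exponential in the number of stations. Efficient learning therefore requires some structure.

Song, de Veciana and Shakkottai [1] proposed the *majority condition*: an agent's optimal arm is also its best response to most choices of the others. Their algorithm samples some environments once, runs Track-and-Stop [2] in each, and takes a vote. Their main result (Theorem 3.4 with Corollary 3.5) holds provided that the sample preserves the majority. With margin $\gamma$, this calls for about $\gamma^{-2}\log k$ sampled environments. For gaps of order $\Delta$, their bound on the exploration per agent is then of order

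$$\frac{k\log k}{\gamma^2\Delta^2}\log T+o(\log T).$$

The guarantee is allowed to fail with probability about $1/k$, and a bad sample can cause linear regret. Without sampling, the bound is proportional to the number of environments. No lower bound was given.

Our algorithm separates finding a candidate from confirming it. A cheap survey proposes a candidate and its strongest rival. One accurate comparison with that rival is then shared by the comparisons with all other arms. A confirmed arm is kept for a time that matches the confidence reached.

Our contributions are as follows.

**1. A Smaller, Unconditional Regret Bound.** Theorem 3.4 below bounds the expected regret at every horizon. The factor $k\gamma^{-2}\log k$ is replaced by at most $k/\gamma+1/\gamma^2$, and by $k/\gamma$ as $T\to\infty$. The remainder is explicit, and $\gamma$ need not be known.

**2. A Matching Lower Bound.** Theorem 4.2 and Corollary 4.3 show that the joint dependence on $m,k,\gamma,\Delta,T$ and the numbers of environments is optimal. This includes the transition between $\gamma^{-2}\log T$ and $\gamma^{-1}\log T$.

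**3. Instance-Wise Guarantees.** The same algorithm has an explicit instance-dependent coefficient of $\log T$. Up to a universal factor, it is never larger than the coefficient of [1] without sampling (Remark 2). For two agents it characterizes the necessary number of exploration rounds (Proposition 4.4).

### 1.1 Related Work

*Multi-Agent and Structured Bandits.* We know of no improvement on [1] under the majority condition. Cooperative algorithms for unstructured joint rewards [3, 4] pay for all $k^m$ collective arms. General structured bandit theory [5, 6] expresses the asymptotically optimal regret as an optimization problem. Its algorithms are centralized and do not come with finite-time bounds polynomial in $m$.

*Majorities from Noisy Observations.* Computing the exact majority of $K$ noisy bits with error $\delta$ takes $\Theta(K\log(K/\delta))$ queries [7, 8]. Lee and Valiant [9] determine the cost of estimating the fraction of positive coins in an infinite population in which every coin has a gap. These correspond to the endpoints $\gamma\approx1/K$ and $K=\infty$ of our two-arm rate. We also need the range between them, many arms, and minority environments with no gap. Our random-walk checks and our use of the posterior in the lower bound have precedents in [7–9]. Kim, Kim and Song [10] study asymptotic budget allocation for selecting the alternative that is best most often.

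*Statistical Tools.* The separation of search and verification is due to Karnin [11]. Our main test combines multilevel Monte Carlo [12] with betting statistics as in [13]. Our second test divides the confidence level among environments, as does Lemma 3.2 of [1].

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $Q(y)=y\log^3y$ for $y\ge2$. Logarithms are natural. The letter $C$ denotes a sufficiently large universal constant that may change from line to line.

## 2 PROBLEM FORMULATION

### 2.1 Weakly Coupled Systems

There are $m\ge2$ agents, and agent $a$ has $k_a\ge2$ arms. When the collective arm $x=(x_1,\dots,x_m)$ is played, agent $a$ observes only its own reward, which is 1-sub-Gaussian with mean $\mu_a(x)$. Each play draws a fresh reward vector whose law depends only on $x$.

An *environment* of agent $a$ is a choice $j$ of arms for agents $a+1,\dots,m$. There are $K_a=\prod_{a'>a}k_{a'}$ environments, with $K_m=1$.

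**Condition 1 (Majority Condition).** *There are a collective arm $x^*$ and known integers $0\le b_a<K_a/2$ such that, for each $a$, arm $x_a^*$ is the unique maximizer of $i\mapsto\mu_a(x^*_{<a},i,j)$ for all but at most $b_a$ environments $j$.*

This is the majority requirement of Conditions 2 and 3 in [1], written for $m$ agents. A known margin $\gamma$ permits $b_a=\lfloor(1-\gamma)K_a/2\rfloor$. The choice $b_a=\lceil K_a/2\rceil-1$ works for every positive margin and needs no knowledge of it.

### 2.2 Gaps and Regret

Define

$$d_a(i,j)=\max_{i'}\mu_a(x^*_{<a},i',j)-\mu_a(x^*_{<a},i,j).$$

Arm $x_a^*$ *leads by* $\Delta$ in environment $j$ if $d_a(i,j)\ge\Delta$ for all $i\ne x_a^*$. Let $\underline d_a$ be the minimum of 1 and the smallest positive $d_a(i,j)$. Our two complexity measures are

$$\Phi_a(\eta,L)=\frac{k_aL}{\eta}+K_a\log\Big(1+\frac{L}{\eta^2K_a}\Big)\le\Big(\frac{k_a}{\eta}+\frac1{\eta^2}\Big)L$$

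and

$$H_a=\sum_{i\ne x_a^*}H_{a,i},\qquad H_{a,i}=\min_{|S|>b_a}\frac1{|S|-b_a}\sum_{j\in S}d_a(i,j)^{-2}.$$

Here $S$ ranges over sets of environments and $0^{-2}=\infty$. Condition 1 makes $H_a$ finite.

Let $X_t$ be the collective arm in round $t$, and let $N_T$ count the rounds $t\le T$ with $X_t\ne x^*$. As in [1], regret is measured against $x^*$:

$$\mathrm{Regret}_T=\mathbb E\sum_{t\le T}\sum_a\big(\mu_a(x^*)-\mu_a(X_t)\big)\le\Delta_{\max}\,\mathbb EN_T,$$

where $\Delta_{\max}=\max_x\sum_a(\mu_a(x^*)-\mu_a(x))$. This is the usual regret when $x^*$ maximizes the total reward.

## 3 ALGORITHM DESIGN AND ANALYSIS

### 3.1 Building Blocks: Two Tests

Fix an agent and the arms of all earlier agents, and drop the index $a$. Write $\mu(i,j)$ for the mean of arm $i$ in environment $j$. Put $q=b/K$, and let $F(\cdot)$ be the fraction of environments with a given property.

A *vote* on a difference $\theta=\mu(c,j)-\mu(i,j)$ has a window $[t,t+w]$ and an error $\epsilon<1$. It pulls both arms $\lceil16w^{-2}\log(1/\epsilon)\rceil$ times. It returns 1 if the empirical difference exceeds $t+w/2$, and 0 otherwise. The *correct answer* is 0 if $\theta\le t$ and 1 if $\theta\ge t+w$. In these two cases the vote is wrong with probability at most $\epsilon$. By convention, a vote with error $\epsilon\ge1$ takes no samples and returns 0.

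Each test takes a *plan*, which names a candidate arm $c$, and a confidence level $L\ge\log(100k)$.

**The census test.** For each $i\ne c$, the plan gives a set $S_i$ of more than $b$ environments. For each $j\in S_i$ it gives an arm $c_{ij}$ and a width $w_{ij}>0$. The plan is *valid* if $\mu(c_{ij},j)-\mu(i,j)\ge w_{ij}$ throughout.

The test votes once on each of these differences, with window $[0,w_{ij}]$ and error $e^{-L/(|S_i|-b)}/(100kK)$. It accepts if every vote is 1. The *price* of the plan at level $L$ is the number of rounds this takes.

**The anchored test.** The plan is $(c,p,\Delta,\eta)$, where $p\ne c$ is an *anchor* arm and $\Delta,\eta\in(0,1]$. Put $\theta_i(j)=\mu(c,j)-\mu(i,j)$. The plan is *valid* if

$$F\big(\min_{i\ne c}\theta_i\ge\Delta\big)\ge q,\qquad F(\theta_p>\Delta/2)\le q+2\eta,\qquad \min_{i\ne c}F(\theta_i\ge\Delta/4)\ge q+\eta.\tag{1}$$

Its price is $C_1\Delta^{-2}\Phi(\eta,L)$. The universal constants $C_1$ and $\kappa\le1/16$ are fixed in the proof of Lemma 3.2. Set

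$$n=\lceil L/(\kappa^2\eta)\rceil,\quad\lambda=\kappa n,\quad M=\lceil n\eta/\kappa\rceil,\quad h=3+\lceil\log_8(1/\eta)\rceil,\quad Z=\min(K,n/\eta).$$

Let $s\ge0$ be the least integer with $n2^s\ge Z$. For $0\le\ell\le s$, let $V_\ell(j)$ denote a vote on $\theta_p(j)$ with window $[\Delta/2,\Delta]$ and error $\epsilon_\ell=\eta2^s4^{-\ell}$. The votes $V_0(j)$ are taken once and stored. All other votes use fresh samples.

To *challenge* a bit for arm $i$ in environment $j$, start a counter at 1. Repeatedly vote on $\theta_i(j)$ with window $[0,\Delta/4]$ and error $\kappa$. Add 1 when the vote differs from the bit, and subtract 1 otherwise. Stop when the counter reaches 0 or $h$. In the latter case the bit is *overturned*.

The test has three steps. All draws of environments are independent and uniform.

1. Take $V_0(j)$ for every $j$, and let $\bar V_0$ be the average. This is free if $\epsilon_0\ge1$.
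2. For each $\ell\in[s]$, draw $n2^{s-\ell}$ environments. For the $t$-th draw $J$, record $D_{\ell t}=V_\ell(J)-V_{\ell-1}(J)$. Put
$$W=\lambda\bar V_0+\sum_{\ell,t}\log(1+\kappa2^{\ell-s}D_{\ell t}).$$
3. Draw $J_1,\dots,J_n$. Take one vote $V_s(J_t)$ for each $t$, and challenge it for every $i\ne c$. Set $Y_{it}=1$ if a 0 is overturned, $Y_{it}=-1/(1-2\kappa)$ if a 1 is overturned, and $Y_{it}=0$ otherwise. Once $M$ zeros have been overturned for arm $i$, skip its remaining challenges of zeros and record $Y_{it}=0$ for them.

The test accepts if

$$W_i:=W+\sum_{t=1}^n\log(1+\kappa Y_{it})\ge\lambda(q+\eta/2)\quad\text{for all }i\ne c.$$

Steps 1 and 2 estimate how often $c$ beats the anchor. Step 3 measures only how each rival differs from the anchor, which takes order $L/\eta$ votes per rival.

### 3.2 Algorithm for Weakly Coupled Systems

**Surveys.** For $r\ge0$, put $B_r=k(r+1)2^r$ and $\Lambda=2\log(10B_r)$. Survey $r$ consists of panels $u=0,\dots,r$. Panel $u$ lists $2^u$ independent uniform environments if $2^u<K$, and otherwise lists every environment once. Each arm is pulled $2^{r-u}$ times per entry. The survey takes at most $B_r$ rounds.

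Hats denote empirical quantities within a panel. Put

$$\alpha=\sqrt{8\Lambda2^{u-r}},\qquad\beta=\sqrt{\Lambda2^{-u-1}}.$$

A panel proposes two kinds of plans.

- *Anchored plans.* Take any $c$ and any $\Delta\in\{1,\frac12,\frac14,\dots\}$ such that $\Delta\ge8\alpha$ and $\hat F(\min_{i\ne c}\hat\theta_i\ge\Delta+\alpha)>q+3\beta$. Let $p$ minimize $\hat F(\hat\theta_i\ge3\Delta/8)$ over $i\ne c$. Write this minimum as $q+3\eta/2$, and propose $(c,p,\Delta,\eta)$.
- *Census plans.* If $2^u\ge K$, let $c_{ij}$ be the empirically best arm in $j$, and put $w_{ij}=\hat\mu(c_{ij},j)-\hat\mu(i,j)-\alpha$. Propose every choice of $c$ and of sets $S_i$, with $|S_i|>b$, on which these widths are positive.

**Leases.** Agent $a$ keeps a separate *process* $(a,y)$ for each choice $y$ of earlier agents' arms that it encounters. A process starts with $r=0$. It may hold a *lease*, which commits it to one arm until a given time.

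**Algorithm 1: Survey, Test and Lease**

```
In every round:
    y <- empty sequence
    for a = 1, ..., m:
        if process (a,y) holds an unexpired lease: append its arm to y
        else: declare (a,y) active and leave the loop
    if no process is active: play y
    else: agents 1, ..., a-1 play y, and (a,y) performs
          one round of its current iteration

Iteration r of a process:
    run survey r
    among proposed plans and integers L >= log(100k) with price <= B_r,
        choose a pair with the largest L
    if such a pair exists:
        run its test, and reject if it needs more than B_r rounds
        if it accepts: lease the candidate for the next floor(exp(L)) rounds
    r <- r + 1
```

An iteration is suspended when an earlier agent's lease expires, and it resumes if the same prefix returns. Later agents play the environment requested by the active agent. Each survey or test makes all its draws in advance and then works through the environments one at a time.

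### 3.3 Regret Analysis

#### 3.3.1 Soundness and Cost of an Iteration

The next three lemmas concern the process $(a,x^*_{<a})$. Write $i^*=x_a^*$.

**Lemma 3.1.** *For any plan with $c\ne i^*$, either test accepts with probability at most $e^{-L}$.*

*Proof.* For the census test, $i^*$ is best in at least $|S_{i^*}|-b$ environments of $S_{i^*}$. The corresponding independent votes all return 1 with probability at most $e^{-L}$.

For the anchored test, consider a challenge whose counter rises with probability $\rho$. The gambler's ruin formula gives the overturn probability

$$\pi=\Big(\sum_{u=0}^{h-1}\big((1-\rho)/\rho\big)^u\Big)^{-1}.$$

Hence, whenever the window $[0,\Delta/4]$ has a correct answer,

$$\pi\ge1-2\kappa\ \text{ if the bit is wrong},\qquad\pi\le(2\kappa)^{h-1}\le\kappa\eta\ \text{ if it is correct}.\tag{2}$$

Condition on the stored votes, and let $v=\mathbb EV_s(J)$ for uniform $J$. By telescoping, $v=\bar V_0+\sum_\ell\mathbb ED_{\ell1}$. Let $W_i^+\ge W_i$ be the statistic that would result if no challenge were skipped, and let $Y$ be one of its i.i.d. variables $Y_{it}$. Independence and $1+y\le e^y$ give

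$$\mathbb Ee^{W_i^+}\le e^{\lambda(v+\mathbb EY)}.$$

Take $i=i^*$. Always $V_s(J)+Y\le1$. In an environment with $\theta_i\le0$, (2) shows that the conditional mean of $V_s(J)+Y$ is at most 0 when $V_s(J)=1$, and at most $\kappa\eta$ when $V_s(J)=0$. Since $F(\theta_i>0)\le q$, we get $v+\mathbb EY\le q+\kappa\eta$. By Markov's inequality, the test accepts with probability at most $e^{-\lambda\eta/4}\le e^{-L}$. ∎

**Lemma 3.2.** *For a valid plan, with probability at least $0.94$, the test accepts and takes no more rounds than its price.*

*Proof.* A union bound proves this for the census test. Consider the anchored test. Until $\kappa$ is fixed, the constants $C$ do not depend on it.

*The anchor.* Let $G=\{j:\min_{i\ne c}\theta_i(j)\ge\Delta\}$. By (1), the correct answer of an anchor vote is $\mathbb 1_G$ outside a fraction $2\eta$ of the environments. So $V_\ell(J)\ne\mathbb 1_G(J)$ with probability at most $\epsilon_\ell+2\eta$.

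Since $\epsilon_0\ge\eta$, with probability at least $0.98$ the stored votes differ from $\mathbb 1_G$ on a fraction at most $150\epsilon_0$. Condition on such stored votes. Then $\mathbb ED_{\ell1}^2\le C(\epsilon_\ell+\eta)$. Using also $\epsilon_s\le\eta$, we obtain

$$\sum_{\ell=1}^s2^{\ell-s}\,\mathbb ED_{\ell1}^2\le C\eta,\qquad\mathbb P\big(V_s(J)\ne\mathbb 1_G(J)\big)\le C\eta,\qquad v\ge q-C\eta.\tag{3}$$

For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Applying this to each independent factor gives

$$\mathbb Ee^{-W_i^+}\le\exp\big(-\lambda[v-C\kappa\eta+\mathbb EY-2\kappa\,\mathbb EY^2]\big).\tag{4}$$

*The rivals.* Fix $i\ne c$, and put $\xi_+=\mathbb P(Y>0)$ and $\xi_-=\mathbb P(Y<0)$. On $G$ the bit 1 is correct, so (2) and (3) give $\xi_-\le C\eta$.

Let $A=\{\theta_i\ge\Delta/4\}$, so that $F(A)\ge q+\eta$. The bit after the challenge has mean $v+\xi_+-\xi_-$. By (2), the probability that $J\in A$ and this bit is 0 is at most

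$$\kappa\eta+2\kappa\,\mathbb P(J\in A,\ V_s(J)=0)\le\kappa\eta+4\kappa\xi_+.$$

Therefore

$$(1+4\kappa)\xi_+\ge z:=q+\eta-\kappa\eta-v+\xi_-.$$

By (3), $z\le C\eta$. Hence $(1-2\kappa)\xi_+\ge(1-6\kappa)\max(z,0)\ge z-C\kappa\eta$. Also

$$\mathbb EY-2\kappa\,\mathbb EY^2\ge(1-2\kappa)\xi_+-\xi_--C\kappa\eta.$$

The bracket in (4) is thus at least $q+\eta-C\kappa\eta$.

Let $W_i^-$ be obtained from $W_i^+$ by replacing each positive $Y_{it}$ by 0. The computation behind (4) gives $\mathbb Ee^{-W_i^-}\le e^{-\lambda(q-C\eta)}$. Either no challenge is skipped and $W_i=W_i^+$, or

$$W_i=W_i^-+M\log(1+\kappa)\ge W_i^-+\lambda\eta/(2\kappa).$$

We can therefore fix a small universal $\kappa$ for which $\mathbb Ee^{-W_i}\le2e^{-\lambda(q+3\eta/4)}$. By Markov's inequality and a union bound, the test rejects with probability at most $2ke^{-L}\le0.02$.

*Cost of the anchor votes.* We have $\eta Z/n\le\epsilon_0\le2$. A vote $V_\ell$ costs at most $C\Delta^{-2}(\ell+\log(8/\epsilon_0))$. Step 1 takes samples only if $\epsilon_0<1$, and then $Z=K$. Fresh anchor votes occur only if $s\ge1$, and then $n2^s\le2Z$. Summing over levels, all anchor votes cost at most

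$$\frac{CZ}{\Delta^2}\log\frac{8n}{\eta Z}\le\frac{CK}{\Delta^2}\log\Big(1+\frac n{\eta K}\Big)\le\frac{CK}{\Delta^2}\log\Big(1+\frac L{\eta^2K}\Big).$$

The first inequality follows by treating $Z=K$ and $Z=n/\eta$ separately.

*Cost of the challenges.* If $\rho\le1/3$, a challenge takes at most 3 votes in expectation. If $\rho>1/3$, then $\pi\ge2^{-h}$. A simple random walk of any bias leaves $(0,h)$ in expected time at most $h^2$, and in this case $h^2\le8^h\pi\le C\pi/\eta$. So every challenge takes at most $3+C\pi/\eta$ votes in expectation.

Whether a challenge is run is decided before its votes are taken. For each arm, the expected sum of $\pi$ over the challenges run therefore equals the expected number of overturns, which is at most $M+n\xi_-\le Cn\eta$. Each arm thus takes at most $Cn$ votes in expectation, of $C\Delta^{-2}$ rounds each.

The expected length of the test is at most $C\Delta^{-2}\Phi(\eta,L)$. For large $C_1$, the length exceeds the price with probability at most $0.02$. The three failure probabilities sum to $0.06$. ∎

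**Lemma 3.3.** *With probability at least $0.96$, all plans proposed by survey $r$ are valid and the following hold for every $L$.*

*(a) Suppose $i^*$ leads by $\Delta_0$ in a fraction at least $q+\eta_0$ of environments, where $\Delta_0,\eta_0\in(0,1]$. If $B_r\ge CQ(k/(\eta_0\Delta_0)^2)$, some proposed plan has price at most $C\Delta_0^{-2}\Phi(\eta_0,L)$.*

*(b) If $B_r\ge CQ(kK/\underline d^2)$, some proposed plan has price at most $CHL+CQ(kK/\underline d^2)$.*

*Proof.* Each empirical mean is within $\alpha/2$ of its true value except with probability $2e^{-\Lambda}$.

As $c$ varies, there are $k^2$ functions $\theta_i$ and $\min_{i\ne c}\theta_i$. The Dvoretzky–Kiefer–Wolfowitz inequality [14] says that the empirical distribution function of $N$ independent samples has uniform error above $\beta$ with probability at most $2e^{-2N\beta^2}$. So, for each function and panel, the fraction of entries with true value in any half-line is within $\beta$ of the population fraction, except with probability $2e^{-\Lambda}$.

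The total failure probability is at most $2(B_r+k^2(r+1))e^{-\Lambda}\le0.04$. Assume that no failure occurs.

Census proposals are then valid by the definition of $w_{ij}$. For an anchored proposal, the first inequality in (1) follows from the proposal rule, which also gives $\eta>2\beta$. Since $\alpha\le\Delta/8$,

$$\theta_p>\Delta/2\ \Rightarrow\ \hat\theta_p\ge3\Delta/8,\qquad\hat\theta_i\ge3\Delta/8\ \Rightarrow\ \theta_i\ge\Delta/4.$$

The other two quantities in (1) are thus at most $q+3\eta/2+\beta$ and at least $q+3\eta/2-\beta$, respectively. This proves validity.

For (a), take the least $u$ with $\beta\le\eta_0/5$. Then

$$\alpha^2\le\frac{Ck\log^3B_r}{\eta_0^2B_r}\le(\Delta_0/32)^2,$$

which also forces $u\le r$. Take $c=i^*$ and the dyadic $\Delta\in(\Delta_0/4,\Delta_0/2]$. The proposal rule is met, with $\eta\ge\frac23(\eta_0-\beta)\ge\eta_0/2$. This gives the stated price.

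For (b), take the least $u$ with $2^u\ge K$. In the same way $\alpha\le\underline d/4$ and $u\le r$. Thus $w_{ij}\ge d(i,j)-2\alpha\ge d(i,j)/2$ whenever $d(i,j)>0$. Choose $c=i^*$ and the sets attaining the minima in $H$. The price is at most $CHL+CkK\underline d^{-2}\log(100kK)$. ∎

#### 3.3.2 Regret

**Theorem 3.4.** *Assume Condition 1. For each $a$, let $\Delta_a,\eta_a\in(0,1]$ be any numbers such that $x_a^*$ leads by $\Delta_a$ in at least $b_a+\eta_aK_a$ environments. For every $T\ge2$, Algorithm 1 satisfies*

$$\mathbb EN_T\le C\sum_{a=1}^mU_a,\qquad\mathrm{Regret}_T\le C\Delta_{\max}\sum_{a=1}^mU_a,$$

*where*

$$U_a=\min\left\{\frac{\Phi_a(\eta_a,\log T)}{\Delta_a^2}+Q\Big(\frac{k_a}{\eta_a^2\Delta_a^2}\Big),\ \ H_a\log T+Q\Big(\frac{k_aK_a}{\underline d_a^2}\Big)\right\}.$$

If $x_a^*$ leads by $\Delta\le1$ in a $(1+\gamma)/2$ fraction of environments, one may take $\Delta_a=\Delta$ and $\eta_a=\gamma/2$. This gives the bound in the abstract.

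*Proof.* In a round with $X_t\ne x^*$, there is a first $a$ for which process $(a,x^*_{<a})$ does not hold a lease on $x_a^*$. That process is either active or holds a wrong lease. Charge the round to it.

We bound the expected charge to one such process by $CU_a$. This is immediate if $T<k_a$, so assume $T\ge k_a$. By drawing its rewards and random choices in advance, we may treat its iterations as an infinite independent sequence, unaffected by suspensions.

Iteration $r$ uses at most $2B_r$ rounds. Its plan and level $L$ are fixed before the test takes any samples. By Lemma 3.1, the expected length of wrong lease that it produces is at most $e^{-L}e^L=1$.

Let $R$ be the first iteration that grants a lease of at least $T$ rounds. No later iteration starts by time $T$. The expected charge is therefore at most

$$\sum_{r\ge0}(2B_r+1)\,\mathbb P(R\ge r).\tag{5}$$

Put $L_T=\lceil\log(100k_aT)\rceil\le C\log T$. Let $r_0$ be the first index with $B_{r_0}\ge CU_a$, for a large enough $C$. Consider $r\ge r_0$. By Lemma 3.3 and the concavity of $\Phi_a$ in $L$, with probability at least $0.96$ all proposals are valid and one is affordable at level $L_T$. The chosen pair then has $L\ge L_T$. By Lemma 3.2, iteration $r$ grants a lease of at least $T$ rounds with probability at least $0.96\cdot0.94>0.9$.

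Thus $\mathbb P(R\ge r_0+t)\le10^{-t}$. Since $2\le B_{r+1}/B_r\le4$, the sum (5) is at most $CB_{r_0}\le CU_a$. ∎

**Remark 1 (Communication Cost).** No rewards are transmitted. Unlike in [1], agents announce their leases and request environments. An iteration needs at most $2K_a$ requests and one announcement. On a fixed instance, the proof gives $\mathbb ER=O(\log\log T)$. Processes with wrong prefixes run only during the wrong leases counted above, whose expected total length is also $O(\log\log T)$. The expected number of messages is therefore $O(\log\log T)$, the same order in $T$ as in [1].

**Remark 2 (Comparison of Coefficients).** The coefficient in Theorem 3.4 of [1] is $4(1+\epsilon)\Delta_{\max}(\mathrm C^{(1a)}+\mathrm C^{(1b)})$. We read its $\rho^*$ as the characteristic time of Track-and-Stop. We also restrict its ranking to environments won by the majority arm, as its stopping rule requires.

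For unit-variance Gaussians, the characteristic time of such an environment is at least $2\sum_{i\ne x_a^*}d_a(i,j)^{-2}$ [2]. Without sampling, $\mathrm C^{(1a)}$ contains the sum of these times over a set of $b_1+1$ environments, where $b_1=\lfloor(1-\gamma)k_2/2\rfloor$. Using that set in each $H_{1,i}$ gives $H_1\le\mathrm C^{(1a)}/2$. Similarly $H_2\le\mathrm C^{(1b)}/2$. When the gaps are of order $\Delta$, we have $H_1=O(k_1/(\gamma\Delta^2))$, whereas $\mathrm C^{(1a)}$ is of order $k_1k_2/\Delta^2$.

## 4 PERFORMANCE LIMITS

In this section all rewards are independent unit-variance Gaussians. Algorithms may be centralized and see every reward. We use the following consequence of data processing:

$$P(E)\ge\tfrac12\quad\Longrightarrow\quad\mathrm{KL}(P\,\|\,P')\ge\tfrac12\log\frac1{4P'(E)}.\tag{6}$$

### 4.1 A Finite-Time Lower Bound

Let $\mathcal M(\gamma,\Delta)$ consist of the instances with means in $[0,1]$ in which $x^*$ maximizes every agent's mean, and each $x_a^*$ leads by $\Delta$ in at least $(1+\gamma)K_a/2$ environments.

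Throughout this subsection, $\gamma\le1/2$, $\Delta\le1/20$ and $T\ge C(\gamma\Delta)^{-4}$. Call an algorithm *admissible* if its regret at time $T$ is at most $m\sqrt T$ on all of $\mathcal M(\gamma,\gamma\Delta)$. This is our meaning of "not tuned to $\Delta$": the algorithm must still learn when the gap is smaller. Put

$$L=\log T,\qquad n_0=\frac L{100\gamma^2\Delta^2}\le\frac T2,\qquad\mathcal A=\Big\{a:K_a\ge\frac m{\gamma^2\Delta^2}\Big\}.$$

Write $\mathbf 1$ for an all-ones sequence. Given matrices $g_a(i,j)\in[0,2\Delta]$, define

$$\mu_a(x)=g_a(x_a,x_{>a})\,\mathbb 1\{x_{<a}=\mathbf 1\}+\tfrac13\mathbb 1\{x=\mathbf 1\}.\tag{7}$$

Call $g_a$ *good* if its first row exceeds all other rows by at least $\Delta$ in at least $(1+\gamma)K_a/2$ columns. If all matrices are good, the instance lies in $\mathcal M(\gamma,\Delta)$, and each play of $x\ne\mathbf 1$ costs at least $m/6$.

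For $i\ne1$, let $N_{a,i}$ count the plays with $x_{<a}=\mathbf 1$ and $x_a=i$ up to time $T$. Different pairs $(a,i)$ count disjoint sets of rounds.

**Lemma 4.1.** *Let $a\in\mathcal A$ and $i\ne1$. Suppose $g_1,\dots,g_{a-1}$ are good, and row $i$ is maximal, possibly with ties, in at least $(1+\gamma)K_a/2+1$ columns of $g_a$. Then every admissible algorithm satisfies $P(N_{a,i}\le n_0)\le T^{-1/6}$ on the instance (7).*

*Proof.* For $z=(\mathbf 1,i,j)$, where $j$ is an environment of agent $a$, define $\mu^z$ by two changes to $\mu$:

- Add $2/3$ to every agent's mean at $z$.
- Add $\gamma\Delta$ to $\mu_{a'}(x)$ whenever $a'\ge a$ and $x_{\le a'}=z_{\le a'}$.

Along the prefixes of $z$, agents before $a$ keep their leads. Arm $i$ of agent $a$ leads by $\gamma\Delta$ in all the assumed columns, except possibly column $\mathbf 1$. Each later arm $z_{a'}$ leads by $\gamma\Delta$ in every environment. So $\mu^z\in\mathcal M(\gamma,\gamma\Delta)$, with optimum $z$, and every other play costs at least $m/6$. For $E=\{N_{a,i}\le n_0\}$, admissibility gives $P_z(E)\le12/\sqrt T$.

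Let $I_z=\sum_{t\le T}\|\mu^z(X_t)-\mu(X_t)\|_2^2$. Only plays counted by $N_{a,i}$ contribute. For such a play and uniform $j$, the probability that $x_{\le a'}=z_{\le a'}$ is at most $2^{a-a'}$. On every history, the average of $I_z$ over $j$ is therefore at most

$$N_{a,i}\Big(\frac{8m}{9K_a}+4\gamma^2\Delta^2\Big)\le5\gamma^2\Delta^2N_{a,i}.$$

On $E$ this is at most $L/20$. Hence for some $z$, the event $E_z=E\cap\{I_z\le L/10\}$ has $P(E_z)\ge P(E)/2$.

The Gaussian likelihood ratio satisfies $\mathbb E_z[(dP/dP_z)^2e^{-I_z}]=1$, as one sees by conditioning one round at a time. Cauchy–Schwarz gives

$$P(E)\le2P(E_z)\le2\sqrt{P_z(E)\,e^{L/10}}\le7T^{-1/5}\le T^{-1/6}.\qquad∎$$

**Theorem 4.2.** *For every admissible algorithm, some instance in $\mathcal M(\gamma,\Delta)$ has*

$$\mathrm{Regret}_T\ge\frac m{C\Delta^2}\sum_{a\in\mathcal A}\Phi_a(\gamma,\log T).$$

*Proof.* It suffices to give one instance for each of the two terms of $\Phi_a$. Agents outside $\mathcal A$ receive any good matrix. For $a\in\mathcal A$ write $K=K_a$, and note that $\gamma^2K\ge800$.

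*The first term.* For each $a\in\mathcal A$, choose a set $G$ of $\lceil(1+\gamma)K/2\rceil$ columns. Put $g_a(1,j)=\Delta$ on $G$, and set all other entries to 0.

Fix $a$ and $i\ne1$. Select the $2|G|-K+1\le4\gamma|G|$ columns of $G$ in which row $i$ is played least in expectation, and raise $g_a(i,j)$ to $\Delta$ there. Row $i$ is now maximal in $|G|+1$ columns, so Lemma 4.1 applies to the modified instance. The divergence from the original law of the history to the modified one is at most $2\gamma\Delta^2\,\mathbb EN_{a,i}$.

If $P(N_{a,i}\le n_0)\ge1/2$ originally, (6) shows that this divergence is at least $L/C$. Otherwise $\mathbb EN_{a,i}\ge n_0/2$. In both cases $\mathbb EN_{a,i}\ge L/(C\gamma\Delta^2)$. Summing over $a$ and $i$ gives the first term.

*The second term.* If $\gamma>1/16$, the first term dominates up to a constant. Assume $\gamma\le1/16$. Fix $a\in\mathcal A$ and any good matrices for the other agents. Set

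$$g_a(1,j)=\Delta,\qquad g_a(2,j)=2\Delta\sigma_j,$$

with all other rows zero. Under $P_\pm$, let the $\sigma_j$ be independent Bernoulli variables with mean $1/2\pm\gamma$. Define

$$A=\Big\{\sum_j\sigma_j\ge(1+\gamma)K/2+1\Big\},\qquad y=\frac L{\gamma^2K}.$$

Suppose that $n\le n_0$ and that $E=\{N_{a,2}\le n\}$ has $P_-(E)\ge1/2$. We claim that

$$\Delta^2n\ge K\log(1+y)/C.\tag{8}$$

Lemma 4.1 gives $P_\pm(A\cap E)\le T^{-1/6}$. Stop the history at time $T$, or just before observing the rewards of the $(\lfloor n\rfloor+1)$-th play counted by $N_{a,2}$. This history determines $E$. Its likelihood factors over $j$, so both posteriors of $\sigma$ are product measures.

*Step 1: small $y$.* At any history, the two posterior log-odds of $\sigma_j$ differ by the same amount as the prior log-odds. The posterior means thus differ by at most $C\gamma$. Let $f_0,f_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(2\Delta,1)$. Bounding KL by $\chi^2$, each play counted by $N_{a,2}$ contributes at most

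$$C\gamma^2\int\frac{(f_1-f_0)^2}{\min(f_0,f_1)}\le C\gamma^2\Delta^2$$

to the divergence between the stopped histories. Other plays contribute nothing. Hoeffding's inequality gives $P_+(E)\le T^{-1/6}+e^{-\gamma^2K/8}$. By (6),

$$\Delta^2n\ge K\min(y,1)/C.\tag{9}$$

*Step 2: large $y$.* Work under $P_-$. Let $\pi_j$ be the posterior mean of $\sigma_j$ given the stopped history, and put $\ell_j=\log((1-\pi_j)/\pi_j)$. This is the prior log-odds plus a sum of terms $\log(f_0/f_1)$. Wald's identity gives

$$\sum_j\mathbb E[(1-2\pi_j)\ell_j]=\sum_j\mathbb E[(1-2\sigma_j)\ell_j]\le K+2\Delta^2n.$$

Define $\epsilon$ by $\log(1/(2\epsilon))=80(1+2\Delta^2n/K)$. Each $(1-2\pi_j)\ell_j$ is nonnegative, and is at least $\frac12\log(1/(2\epsilon))$ when $\pi_j<\epsilon$. The expected number of such $j$ is therefore at most $K/40$.

Also, $\sum_j\pi_j$ has mean $(1/2-\gamma)K$ and variance at most $K/4$. By the Markov and Chebyshev inequalities, with probability at least $1/4$ the event $E$ occurs together with

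$$\#\{j:\pi_j<\epsilon\}\le K/4,\qquad(1/2-2\gamma)K\le\sum_j\pi_j\le K/2.$$

Fix such a history. Form a new product measure by increasing $\pi_j$ by $16\gamma(1-\pi_j)$ whenever $\pi_j\ge\epsilon$. The sum of $1-\pi_j$ over these $j$ is at least $K/4$. So the new mean of $\sum_j\sigma_j$ is at least $(1/2+2\gamma)K$, and $A$ has new probability at least $1/2$ by Chebyshev's inequality.

Bounding KL by $\chi^2$ in each coordinate, the divergence from the new measure to the posterior is at most $256\gamma^2K/\epsilon$. By (6), $A$ has posterior probability at least $\frac14e^{-512\gamma^2K/\epsilon}$. Thus

$$\tfrac1{16}e^{-512\gamma^2K/\epsilon}\le P_-(A\cap E)\le T^{-1/6}.$$

This gives $1/\epsilon\ge y/C$, that is, $160\Delta^2n/K\ge\log y-C$. Together with (9), it proves (8).

*Step 3: combining the agents.* Choose $n=K\log(1+y)/(C'\Delta^2)$, with $C'$ larger than both 100 and the constant in (8). Then $n\le n_0$ and (8) fails, so $P_-(N_{a,2}>n)>1/2$.

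Under $P_-$, the matrix $g_a$ is good with probability at least $1-e^{-\gamma^2K/2}\ge3/4$. Conditional on its being good, $\mathbb EN_{a,2}\ge n/4$. Now draw the matrices for all $a\in\mathcal A$ independently from these conditional laws. The bound holds for every $a\in\mathcal A$ on average, so some realization attains the sum. ∎

**Corollary 4.3.** *Suppose each agent has $k$ arms, and*

$$k^{\lfloor m/2\rfloor}\ge\frac m{\gamma^2\Delta^2},\qquad\log T\ge\frac C\gamma\log^3\frac{mk}{\gamma\Delta}.$$

*Then Algorithm 1 is admissible. Both its worst-case regret on $\mathcal M(\gamma,\Delta)$ and the smallest worst-case regret of any admissible algorithm are*

$$\Theta\left(\frac m{\Delta^2}\sum_{a=1}^m\left[\frac{k\log T}\gamma+K_a\log\Big(1+\frac{\log T}{\gamma^2K_a}\Big)\right]\right),$$

*with universal constants.*

*Proof.* Apply Theorem 3.4 with $\eta_a=\gamma/2$ and $\Delta_{\max}\le m$. The condition on $T$ absorbs the terms $Q$. On $\mathcal M(\gamma,\gamma\Delta)$, the same theorem gives regret at most $Cm^2k\gamma^{-4}\Delta^{-2}\log T\le m\sqrt T$, so the algorithm is admissible.

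The set $\mathcal A$ contains the first $\lceil m/2\rceil$ agents. Since $\Phi_a$ is nonincreasing in $a$, they account for at least half of the sum. Theorem 4.2 completes the proof. ∎

### 4.2 An Instance-Wise Lower Bound

**Proposition 4.4.** *Let $m=2$ and fix $b_1$. Suppose an algorithm has $\mathbb EN_T=o(T^\zeta)$ for all $\zeta>0$ on every instance satisfying Condition 1. Then, on every such instance,*

$$\liminf_{T\to\infty}\frac{\mathbb EN_T}{\log T}\ge2(H_1+H_2).$$

*Proof.* Assume the lower limit is finite. Pass to a subsequence attaining it, along which the expected number of plays of each $x\ne x^*$, divided by $\log T$, converges. Fix $a$ and $i\ne x_a^*$. Let $n_j$ be the limit for $(x^*_{<a},i,j)$, and write $d_j=d_a(i,j)$.

Let $A$ consist of the $K_a-b_a$ environments with the smallest values of $n_jd_j^2$. Raise $\mu_a(x^*_{<a},i,j)$ by $d_j+\varepsilon$ for $j\in A$. If $a=1$, also raise one maximal entry of $\mu_2(i,\cdot)$ by $\varepsilon$. The new instance satisfies Condition 1 with a different majority profile.

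Apply (6) to the event that $x^*$ is played more than $T/2$ times. Its probability tends to 1 originally, and is $o(T^{\zeta-1})$ for every $\zeta>0$ in the new instance. The divergence is therefore at least $\frac12(1-o(1))\log T$. The underlying inequality $\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$ improves this to $(1-o(1))\log T$, since $P(E)\to1$. Letting $\varepsilon\to0$ gives $\sum_{j\in A}n_jd_j^2\ge2$.

With $S_t=\{j:n_jd_j^2>t\}$, the definition of $H_{a,i}$ now gives

$$2\le\int_0^\infty\max(|S_t|-b_a,0)\,dt\le\frac1{H_{a,i}}\int_0^\infty\sum_{j\in S_t}d_j^{-2}\,dt\le\frac{\sum_jn_j}{H_{a,i}}.$$

Different pairs $(a,i)$ involve disjoint sets of collective arms. Summing over them proves the claim. ∎

## 5 CONCLUSION

Under the majority condition, logarithmic expected regret is possible without a favorable initial sample and without knowing the margin. For large systems and horizons, we determined the optimal worst-case regret of admissible algorithms up to a universal constant. Each rival arm costs order $\log T/(\gamma\Delta^2)$ rounds, and the additional cost of estimating the majority is paid once per agent.

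Our universal constants are large, and we make no claim about practical performance. The instance-wise optimality concerns the number of exploration rounds rather than their individual losses. We leave open whether the additive term in Theorem 3.4 is optimal at short horizons.
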